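# ON THE GAP BETWEEN SMOOTH AND LIPSCHITZ SUFFICIENT CONDITIONS FOR AN ABSOLUTE MINIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krotov's method estimates the infimum of a control problem from below by means of a function $\varphi(t,y)$. We show that, for unbounded controls and a noncoercive cost, the best estimate can depend on the regularity required of $\varphi$, even in a classical problem of mechanics. This is the problem of transfer with least fuel, in unlimited time, between two Diophantine invariant tori of equal energy in an analytic nearly integrable system with two degrees of freedom. Elapsed physical time is not an argument of $\varphi$. We assume isoenergetic nondegeneracy and a generic condition on the perturbing potential. Then, for all but countably many small values of the perturbation parameter, the infimum is positive and a locally Lipschitz $\varphi$ gives it exactly. Yet no smooth or piecewise smooth $\varphi$, and no $\varphi$ of Khrustalev's class, gives more than the trivial estimate 0. We verify the hypotheses for a region of inner orbits of the planar circular restricted three-body problem. We also give a polynomial problem in which, for every real $s>0$, the best estimate by $C^s$ functions falls short of the minimum by exactly $s$.

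---

We are concerned with lower estimates for the infimum $m$ of the functional

$$I=\int_0^1 f^0(t,y,u)\,dt+F(y_0,y_1),\qquad y_0=y(0),\quad y_1=y(1). \tag{1}$$

The control $u(t)$ is piecewise continuous, with values in a closed set $Q$ that may be unbounded. The trajectory lies in an open set $Y\subset\mathbb R^d$ and satisfies

$$\dot y=f(t,y,u),\qquad y_0\in B_0,\quad y_1\in B_1. \tag{2}$$

The functions $f,f^0,F$ are continuous.

We call a continuous function $\varphi$ on $[0,1]\times Y$, taken together with a summable function $\mu(t)$, a *verification function* if

$$\varphi(t'',y(t''))-\varphi(t',y(t'))\le\int_{t'}^{t''}\big[f^0(t,y,u)+\mu(t)\big]\,dt \tag{3}$$

along every solution of the differential equation in (2), on any interval $[t',t'']\subset[0,1]$. Each verification function gives the estimate

$$m\ge l(\varphi):=\inf_{B_0\times B_1}\big[F(y_0,y_1)+\varphi(1,y_1)-\varphi(0,y_0)\big]-\int_0^1\mu\,dt. \tag{4}$$

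The known sufficient conditions deduce (3) from the inequality

$$R(t,y,u):=\varphi_t+\varphi_y f-f^0\le\mu(t),\qquad u\in Q, \tag{5}$$

and they differ in the class from which $\varphi$ is taken. We use four classes.

* $C^s$, $s>0$. For nonintegral $s$ this is the local Hölder class. Krotov $(^{1})$ used $C^1$.
* $\mathcal P$: continuous functions that are $C^1$ outside a closed set $P$ covered by countably many $C^1$ hypersurfaces. This includes the continuous piecewise smooth functions of $(^{2,3})$.
* $\mathcal K$: locally Lipschitz functions that are $C^1$ outside a closed set $P$ of measure zero. This is the class in the main theorem of Khrustalev $(^{4})$. He omits the points of $P$ from the infimum in (4), which changes nothing when the remaining points are dense in $B_0$ and $B_1$.
* $\mathrm{Lip}$: all locally Lipschitz functions.

Let $m_s$, $m_{\mathcal P}$, $m_{\mathcal K}$, $m_{\rm Lip}$ be the suprema of $l(\varphi)$ over the verification functions of these classes. Thus $m_1\le m_{\mathcal K}\le m_{\rm Lip}\le m$. The note $(^{4})$ imposes no compactness or growth condition, and it leads to two questions. Does the passage from $C^1$ to $\mathcal K$ ever improve the best estimate? And is anything lost by requiring the null set $P$ to be closed?

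Under compactness or coercivity assumptions, smooth functions already give the value of the relaxed problem $(^{5-8})$. Outside these assumptions, specially constructed systems are known in which storage functions $(^{9})$, Lyapunov functions $(^{10})$ or subactions $(^{11})$ cannot be made smooth. To my knowledge, neither a gap between $\mathcal K$ and $\mathrm{Lip}$ for analytic data nor a gap of this kind in a classical mechanical problem has been established.

We answer both questions affirmatively. The main result, Theorem 1, is that

$$0=m_1=m_{\mathcal P}=m_{\mathcal K}<m_{\rm Lip}=m$$

for time-free transfers between Diophantine tori of equal energy. It holds for generic analytic potential perturbations of nondegenerate integrable mechanical systems with two degrees of freedom, at all but countably many small values of the parameter. The reason is that a nontrivial estimate in $\mathcal P$ or $\mathcal K$ forces open parts of energy levels to be filled by invariant tori, whereas a Lipschitz function needs only a Cantor family of tori of positive measure. Theorem 2 applies this to the restricted three-body problem. Theorems 3 and 4 give polynomial problems with one unbounded control in which $m_s=m-s$ for all $s>0$, and in which $m_1<m_{\mathcal K}=m$.

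Several ingredients come from dynamics. The connection between Lipschitz first integrals and chains with small total jump is due to Easton $(^{12})$. The use of resonant averages to exclude integrals goes back to Poincaré $(^{13})$. The staircase integral built on a Cantor family of tori is a familiar consequence of the theorem of Pöschel $(^{14})$. The continuation argument in Lemma 4 follows an idea of Arnaud, Massetti and Sorrentino $(^{15})$.

## 1. Basic lemmas

**Lemma 1.** (i) *A locally Lipschitz $\varphi$ satisfies (3) if and only if (5) holds at almost every point $(t,y)$.*

(ii) *Let $X$ be a smooth vector field on $Y$. Suppose that for every $\lambda\ge0$ some value of the control gives $f=\lambda X(y)$ and $f^0=0$. Then for any verification function and any $t$, the function $\varphi(t,\cdot)$ does not increase along the orbits of $X$. If also $\varphi(1,y_0)=\varphi(1,y_1)$ for some $y_0\in B_0$, $y_1\in B_1$, then $l(\varphi)\le F(y_0,y_1)$.*

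**Proof.** (i) Assume (3). At a point of differentiability of $\varphi$ for which $t$ is a Lebesgue point of $\mu$, a solution with constant control gives (5).

The converse is the shift argument of $(^{4})$, which does not need the exceptional set to be closed. By Fubini's theorem, for almost every small vector $\Delta$ the curve $(t,y(t)+\Delta)$ meets a given null set only at a null set of times. For such $\Delta$ and almost all $t$,

$$\frac d{dt}\varphi(t,y+\Delta)\le\mu+f^0(t,y+\Delta,u)+C\,|f(t,y+\Delta,u)-f(t,y,u)|.$$

Integrate and let $\Delta\to0$.

(ii) Any arc of an orbit can be traversed at no cost in an arbitrarily short interval of $t$. Passing to the limit in (3) gives the first assertion. The trajectory resting at $y_0$ gives $\varphi(1,y_0)-\varphi(0,y_0)\le\int_0^1\mu\,dt$, and the second assertion follows from (4). ∎

Now let $A$ be the closed annulus between two disjoint $C^1$ graphs in the cylinder $(\mathbb R/\mathbb Z)\times\mathbb R$, with coordinates $(\theta,n)$. Let $g$ be an orientation-preserving $C^1$ diffeomorphism of $A$ that preserves each boundary curve and a measure with positive continuous density. Fix a lift of $g$, and let $\Theta_k$ be the first component of its $k$-th iterate. Assume the twist condition $\partial\Theta_1/\partial n\ge\kappa>0$.

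An *invariant graph* $\Gamma$ is the graph of a continuous function of $\theta$ that $g$ maps onto itself. We write $g_\Gamma$ for the lift of the induced circle homeomorphism and $\rho(\Gamma)$ for its rotation number. Besides the classical theory of circle homeomorphisms $(^{17})$, we need three facts.

**(a)** *Every closed invariant subset of the interior of $A$ that separates the boundary curves contains an invariant graph. Invariant graphs are Lipschitz, with a constant depending only on $\kappa$ and on bounds for $Dg$ and $Dg^{-1}$.*

This is Birkhoff's theorem; see $(^{16})$, Chapter I and its appendix. Take the component of the complement of the set that contains the upper boundary, and remove its closure from $A$. Birkhoff's theorem applies to the component of the remainder that contains the lower boundary, and says that its frontier is a Lipschitz graph.

**(b)** *If $z=(\theta,n)$ lies at height $\delta>0$ above an invariant graph $\Gamma$, then $\Theta_k(z)\ge g_\Gamma^k(\theta)+\kappa_k\delta$, where $\kappa_k>0$ does not depend on $z$. The symmetric inequality holds below $\Gamma$.*

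Indeed, the iterates of $z$ stay above $\Gamma$. Hence $\Theta_1(z)\ge g_\Gamma(\theta)+\kappa\delta$ and $\Theta_{i+1}(z)\ge g_\Gamma(\Theta_i(z))$. It remains to note that $g_\Gamma$ is increasing and has a Lipschitz inverse.

**(c)** *If an invariant graph $\Gamma'$ lies strictly above $\Gamma$, then $\rho(\Gamma')>\rho(\Gamma)$.*

Since $g_{\Gamma'}>g_\Gamma$, we have $\rho(\Gamma')\ge\rho(\Gamma)$, and equality is possible only at a rational value $j/k$. In that case choose $\theta'<\theta''$ with $g_\Gamma^k(\theta')=\theta'+j$ and $g_{\Gamma'}^k(\theta'')=\theta''+j$. Consider the compact region between the two graphs over $[\theta',\theta'']$. By (b), the $k$-th iterate of the lift, followed by translation by $-j$, maps this region into itself and omits a nonempty open part of it. This contradicts the preservation of measure.

**Lemma 2.** *Let $\psi$ be a continuous $g$-invariant function on $A$ that takes two different constant values on the two boundary curves. Suppose that $\psi$ is $C^1$ in the interior of $A$ outside a closed set $P$, and that $\psi(P\cap\Lambda)$ has measure zero for some vertical segment $\Lambda=A\cap\{\theta=\theta_0\}$. Then some open annulus in $A$ is filled by pairwise disjoint invariant graphs, and one of these graphs consists of periodic points.*

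**Proof.** Let $\Lambda_0$ consist of $P\cap\Lambda$, the ends of $\Lambda$, and the other points of $\Lambda$ at which $\psi_n=0$. This set is compact, and $\psi(\Lambda_0)$ has measure zero by the one-dimensional Sard theorem. Choose an open interval $U$ between the two boundary values of $\psi$ and disjoint from $\psi(\Lambda_0)$. The map $\psi:\Lambda\cap\psi^{-1}(U)\to U$ is a proper local diffeomorphism. Its domain therefore consists of finitely many intervals $\Lambda_1,\dots,\Lambda_r$, each mapped diffeomorphically onto $U$.

Let $K$ be the set of points of $\Lambda$ that lie on an invariant graph along which $\psi$ is constant. By (a), $K$ is closed, and every level $\{\psi=c\}$, $c\in U$, contains an invariant graph. So the relatively closed sets $\psi(K\cap\Lambda_i)$ cover $U$. One of them has an interior point, and hence $K$ contains an open subinterval of some $\Lambda_i$.

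Near a point of this subinterval, $(\theta,\psi)$ are $C^1$ coordinates. Take a small open coordinate box $G=\{|\theta-\theta_0|<\delta,\ \psi\in U'\}$ with $G\cap\Lambda\subset K$. For $c\in U'$ choose an invariant graph $\Gamma_c\subset\{\psi=c\}$ through the corresponding point of $G\cap\Lambda$. It contains the whole arc $G\cap\{\psi=c\}$, because the set of $\theta$ over which the two curves coincide is open and closed in $(\theta_0-\delta,\theta_0+\delta)$. The graphs $\Gamma_c$ are pairwise disjoint. By (c), only countably many of them have rational rotation number.

By the theorems of Poincaré and Fubini, we can fix $c$ such that $\rho(\Gamma_c)$ is irrational and almost every point of $G\cap\Gamma_c$ is recurrent. For a circle homeomorphism with irrational rotation number, all recurrent points lie in the unique minimal set, which is either nowhere dense or the whole circle. Hence every orbit in $\Gamma_c$ is dense in $\Gamma_c$. The open set $G^*=\bigcup_{i\in\mathbb Z}g^i(G)$ therefore contains $\Gamma_c$, and with it a closed strip of constant height around $\Gamma_c$.

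Every point $z\in G^*$ lies on the graph $\Gamma_{\psi(z)}$. So $\psi$ is injective, and hence strictly monotone, on each vertical segment of the strip. It follows that for $c'$ near $c$ the graphs $\Gamma_{c'}$ lie in the strip, depend continuously on $c'$, and fill an open annulus.

Their rotation numbers vary continuously and strictly monotonically, so one of these graphs, $\Gamma$, has rational rotation number $j/k$. On the graphs above $\Gamma$ we have $\Theta_k>\theta+j$, and on those below it $\Theta_k<\theta+j$. By continuity $\Theta_k=\theta+j$ on $\Gamma$. ∎

## 2. Transfer with least expenditure of fuel

Let $O\subset\mathbb R^2$ be a connected open set, $y=(q,p)\in Y=O\times\mathbb R^2$, and

$$H_\varepsilon=\tfrac12|p|^2+\langle Sq,p\rangle+V_0(q)+\varepsilon V_1(q).$$

Here $S$ is a constant matrix, which allows for a rotating frame, and $V_0,V_1$ are real-analytic on $O$. Write $V=V_0+\varepsilon V_1$. Let $X$ be the Hamiltonian vector field and $X^\tau$ its flow. We consider the problem

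$$\dot q=u_0\,(p+Sq),\qquad \dot p=-u_0\,(S^{\mathsf T}p+\nabla V(q))+u,\qquad I=\int_0^1|u|\,dt, \tag{6}$$

with controls $u_0\ge0$, $u\in\mathbb R^2$ and fixed ends $y_0,y_1$. The variable $t$ is only a parameter along the trajectory. Physical time is $\tau=\int_0^t u_0\,dt$, and it is neither limited nor charged for. The functional is the total change of velocity produced by the engine.

Let $N$ and $J$ be bounded open intervals. We make two assumptions.

**(A)** *Isoenergetic nondegeneracy.* In some region $H_0$ has analytic action-angle variables $I_1,I_2,\vartheta_1,\vartheta_2$, with frequencies $\omega_1$ and $\omega_2\ne0$. The functions $n=\omega_1/|\omega_2|$ and $h=H_0$ can be used as analytic coordinates in place of the actions, and they range over a neighborhood of $\overline N\times\overline J$.

**(B)** *Poincaré's condition.* For each rational $n\in N$ there is $h\in J$ such that the mean value of $V_1$ is not the same on all closed orbits of the unperturbed torus $(n,h)$.

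Put
$$\mathcal D_\gamma=\{n:\ |kn-j|\ge\gamma k^{-2}\text{ for all integers }j\text{ and }k\ge1\}.$$
This set is closed, and $N\setminus\mathcal D_\gamma$ has measure $O(\gamma)$. We call a number *Diophantine* if it belongs to $\mathcal D_\gamma$ for some $\gamma>0$.

Fix $h^*\in J$ and two distinct Diophantine numbers $n_0,n_1\in N$. Fix $\gamma$ so small that $\mathcal D=\mathcal D_\gamma$ contains $n_0,n_1$ and has positive measure in each of the three intervals into which they divide $N$.

**Lemma 3.** *For small $|\varepsilon|$ there is a $C^1$ function $\nu_\varepsilon$, defined on a fixed neighborhood of the tori $(n,h)\in\overline N\times\overline J$ and tending to $n$ in $C^1$ as $\varepsilon\to0$, with the following property. For $n\in\mathcal D\cap\overline N$ and $h\in\overline J$, the set*
$$T_\varepsilon(n,h)=\{\nu_\varepsilon=n,\ H_\varepsilon=h\}$$
*is an invariant torus, on which the flow is conjugate to a linear flow with frequency ratio $n$.*

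**Proof.** We use Pöschel's theorem $(^{14})$ in the following form. Let an analytic integrable Hamiltonian with two degrees of freedom have a frequency map that is a diffeomorphism, and let $\gamma'>0$. Consider the tori whose frequency vectors lie at distance at least $\gamma'$ from the boundary of the frequency domain and satisfy $|\langle k,\omega\rangle|\ge\gamma'|k|^{-2}$ for all $k\in\mathbb Z^2\setminus\{0\}$. Under a sufficiently small analytic perturbation, a single $C^1$ diffeomorphism carries all these tori to invariant tori with the same linear flows. It tends to the identity in $C^1$ as the perturbation tends to zero.

Apply this to the Hamiltonian $e^{\beta H_\varepsilon}$, which has the same orbits as $H_\varepsilon$. At $\varepsilon=0$ its frequency vector is $r(n,h)\,(n,\pm1)$, where $r=\beta e^{\beta h}|\omega_2|$. For large $\beta$ we have $r_h>0$ on a rectangle slightly larger than $\overline N\times\overline J$, so the frequency map is a diffeomorphism there. For small $\gamma'$ the theorem covers all tori with $n\in\mathcal D$ and $(n,h)$ near $\overline N\times\overline J$.

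Let $\nu_\varepsilon$ be the function $n$ transported by the diffeomorphism. The coordinates $(\nu_\varepsilon,H_\varepsilon,\vartheta)$ are $C^1$-close to $(n,H_0,\vartheta)$. So the common level sets of $\nu_\varepsilon$ and $H_\varepsilon$ are $C^1$ graphs over the angles, depending continuously on the levels. Each invariant torus lies in one of these sets and hence coincides with it. For fixed $n\in\mathcal D\cap\overline N$, the energies of the invariant tori cover $\overline J$ by continuity. ∎

On the surface $\{H_\varepsilon=h,\ \vartheta_2=0\}$ use the coordinates $\theta=\vartheta_1/2\pi$ and $n$. The first return map $g_{\varepsilon,h}$ is analytic in $(\theta,n,\varepsilon,h)$ and preserves the symplectic area. At $\varepsilon=0$ it is $(\theta,n)\mapsto(\theta+n,n)$, and we choose its lift accordingly.

The tori $T_\varepsilon(n_0,h)$ and $T_\varepsilon(n_1,h)$ cut this surface in invariant graphs with rotation numbers $n_0,n_1$. Let $A_{\varepsilon,h}$ be the annulus between them. Choose $\varepsilon_0>0$ so small that, for $|\varepsilon|<\varepsilon_0$ and $h\in J$, these annuli lie in a fixed compact part of $(\mathbb R/\mathbb Z)\times N$ and the assumptions of Section 1 hold with uniform constants.

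**Lemma 4.** *There is a countable set $\mathcal E$ such that, if $|\varepsilon|<\varepsilon_0$ and $\varepsilon\notin\mathcal E$, the annulus $A_{\varepsilon,h}$ contains an invariant graph of periodic points for at most countably many $h\in J$.*

**Proof.** Fix a rational number $j/k$ between $n_0$ and $n_1$. Let $E$ be the set of $(\varepsilon,h)\in(-\varepsilon_0,\varepsilon_0)\times J$ for which $g_{\varepsilon,h}$ has an invariant graph in $(\mathbb R/\mathbb Z)\times N$ on which $\Theta_k=\theta+j$. By the monotonicity of rotation numbers, such a graph lies in the interior of $A_{\varepsilon,h}$. By (b) it is unique, and $\partial\Theta_k/\partial n>0$ along it. By the uniform Lipschitz bound in (a), $E$ is relatively closed and the graph depends continuously on $(\varepsilon,h)\in E$.

Take a point of $E$, with graph $\Gamma$. For nearby parameters, the implicit function theorem shows that the solutions of $\Theta_k=\theta+j$ near $\Gamma$ form a graph $n=\zeta(\theta,\varepsilon,h)$, with $\zeta$ analytic. These parameters belong to $E$ if and only if

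$$\text{the }n\text{-coordinate of }\ g_{\varepsilon,h}^k\big(\theta,\zeta(\theta,\varepsilon,h)\big)\ \text{ equals }\ \zeta(\theta,\varepsilon,h)\ \text{ for all }\theta. \tag{7}$$

Necessity follows from the continuous dependence just noted. Conversely, under (7) the graph consists of periodic points. Their images under $g_{\varepsilon,h}$ are again solutions of $\Theta_k=\theta+j$ near $\Gamma$, so the graph is invariant.

Thus $E$ is relatively closed and is locally the common zero set of a family of analytic functions. On a line $h=\text{const}$ or $\varepsilon=\text{const}$ in the parameter rectangle, the accumulation points of the trace of $E$ therefore form an open and closed set. The trace is consequently either the whole line or a discrete set.

Take the value $h$ given by (B) for $n=j/k$, and suppose that the whole line with this $h$ lies in $E$. We have $dI_1/d\tau=-\varepsilon\,\partial V_1/\partial\vartheta_1$. So for $\varepsilon\ne0$ the integral of $\partial V_1/\partial\vartheta_1$ vanishes over the closed orbit through each point of the periodic graph. As $\varepsilon\to0$ the graph tends to $\{n=j/k\}$. In the limit we find that the integral of $V_1$ over the unperturbed closed orbit through $(\theta,j/k)$ has zero derivative in $\theta$. This contradicts (B).

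Hence only countably many $\varepsilon$ satisfy $(\varepsilon,h)\in E$ for this $h$. For every other $\varepsilon$, the line $\{\varepsilon\}\times J$ is not contained in $E$, so it meets $E$ in a countable set. Take the union over all $j/k$. ∎

**Lemma 5.** *Let $y_0$ be a recurrent point of the flow, and let $W(y)$ be the infimum of the fuel needed to pass from $y_0$ to $y$ in (6). Then $W$ is a locally Lipschitz verification function with $\mu=0$, and $l(W)=m$.*

**Proof.** Every smooth path $q(\tau)$ in $O$ is the projection of a trajectory of (6), so $W$ is finite.

Fix a compact set $Y'\subset Y$ and a number $M$. Consider a process that ends at $y\in Y'$, uses fuel at most $M$, and has physical duration $\tau_1\ge1$. Follow it backward. While $q$ stays in a fixed small disc about its final position, Gronwall's inequality in $\tau$ bounds $|p|$, and hence $|dq/d\tau|$. So there is $\delta\in(0,1)$, depending only on $Y'$ and $M$, such that $q$ stays in a fixed compact subset of $O$ for $\tau\ge\tau_1-\delta$.

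Let $y'=y+(\Delta q,\Delta p)$ be close to $y$. Choose a $C^2$ function $\xi(\tau)$ that vanishes for $\tau\le\tau_1-\delta$ and satisfies
$$\xi(\tau_1)=\Delta q,\qquad \xi'(\tau_1)=\Delta p+S\Delta q,\qquad \|\xi\|_{C^2}\le C|y'-y|.$$
Add $\xi(\tau(t))$ to $q$ and $(\xi'-S\xi)(\tau(t))$ to $p$. The resulting curve ends at $y'$. It solves (6) with the same $u_0$ and with $u$ increased by
$$u_0\big[\xi''-S\xi'+S^{\mathsf T}(\xi'-S\xi)+\nabla V(q+\xi)-\nabla V(q)\big].$$
The additional fuel is at most $C'|y'-y|$. Both $C'$ and the permitted size of $|y'-y|$ depend only on $Y'$ and $M$.

Apply this correction to a long free flight from $y_0$ that returns close to $y_0$. We obtain loops at $y_0$ of duration at least 1 and arbitrarily small cost. So in the definition of $W$ we may restrict ourselves to processes of duration at least 1. The correction now shows first that $W$ is locally bounded, and then that it is locally Lipschitz.

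Problem (6) is invariant under rescaling of $t$, so processes can be concatenated. This gives (3) with $\mu=0$. Finally, $l(W)=W(y_1)-W(y_0)=m$. ∎

**Theorem 1.** *Assume (A) and (B). Let $h^*\in J$, and let $n_0,n_1\in N$ be distinct Diophantine numbers. There are $\varepsilon_0>0$, $c>0$ and a countable set $\mathcal E$ such that, for $\varepsilon\in(0,\varepsilon_0)\setminus\mathcal E$ and any ends $y_0\in T_\varepsilon(n_0,h^*)$, $y_1\in T_\varepsilon(n_1,h^*)$, problem (6) satisfies*

$$m_1=m_{\mathcal P}=m_{\mathcal K}=0,\qquad m_{\rm Lip}=m\ge c. \tag{8}$$

*The supremum $m_{\rm Lip}$ is attained.*

**Proof.** The point $y_0$ is recurrent, so Lemma 5 gives $m_{\rm Lip}=m$ and the attainment.

*The inequality $m\ge c$.* For $n\in N$ let $\lambda(n)$ be the measure of $\mathcal D\cap N\cap(-\infty,n]$, and let $\lambda_*$ be the measure of $\mathcal D\cap N$. By the choice of $\gamma$, the numbers $\lambda(n_0),\lambda(n_1)$ are distinct points of $(0,\lambda_*)$. Choose a smooth function $\chi$ with compact support in $(0,\lambda_*)\times J$ such that $\chi(\lambda(n_0),h^*)=0$ and $\chi(\lambda(n_1),h^*)=1$. Put

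$$\psi=\chi\big(\lambda(\nu_\varepsilon),H_\varepsilon\big) \tag{9}$$

in the region $\{\nu_\varepsilon\in N,\ H_\varepsilon\in J\}$. This function has compact support in the region, and we extend it by zero to $Y$.

Along an arc of free motion in the region, $\nu_\varepsilon$ either is constant or avoids $\mathcal D$, by Lemma 3. In both cases $\lambda(\nu_\varepsilon)$ is constant. So $\psi$ is a locally Lipschitz first integral. After decreasing $\varepsilon_0$ if necessary, we have $|\psi_y|\le C$ almost everywhere, with $C$ independent of $\varepsilon$. For $\varphi=\psi/C$ we get $R=\varphi_p u-|u|\le0$ almost everywhere. Lemma 1(i) gives $m\ge1/C$.

*The estimates in $\mathcal P$ and $\mathcal K$.* The function $\varphi=0$ gives the estimate 0, and $C^1$ is contained in both classes. It suffices to prove $l(\varphi)\le0$ for an arbitrary verification function $\varphi\in\mathcal P\cup\mathcal K$. Let $P$ be its exceptional set.

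Let $\Omega$ be the set on which $H_\varepsilon\in J$ and $\nu_\varepsilon$ lies in the closed interval with ends $n_0,n_1$. It is invariant, has finite volume, and lies in the closure of its interior. So recurrent points are dense in it. By Lemma 1(ii), $\varphi(t,\cdot)$ does not increase along the flow. It is therefore constant on recurrent orbits, and by continuity it is a first integral on $\Omega$. In particular it has a constant value $\varphi_i(t,h)$ on $T_\varepsilon(n_i,h)$, $i=0,1$. The functions $\varphi_i$ are continuous.

Let $z(\theta,n,h)$ be the point of the section with coordinates $\theta,n$ and energy $h$. For small $|\sigma|$, the map
$$(t,h,\theta,\sigma,n)\mapsto\big(t,\ X^\sigma z(\theta,n,h)\big)$$
is a smooth coordinate system on an open part of $(0,1)\times Y$. For almost all $(t,h,\theta,\sigma)$, the curve along which only $n$ varies meets $P$ in a set whose image under $\varphi$ has measure zero. For $\varphi\in\mathcal K$ this follows from Fubini's theorem and the Lipschitz condition. For $\varphi\in\mathcal P$, Sard's theorem shows that almost every such curve is transverse to all the hypersurfaces covering $P$, so the intersection is countable.

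Take such a quadruple, with $h$ outside the countable set of Lemma 4. On $A_{\varepsilon,h}$ the function $z\mapsto\varphi(t,X^\sigma z)=\varphi(t,z)$ is invariant under $g_{\varepsilon,h}$ and has the regularity required in Lemma 2. The annulus contains no invariant graph of periodic points. By Lemma 2, the two boundary values must be equal.

Thus $\varphi_0(t,h)=\varphi_1(t,h)$ for almost all $(t,h)$, and by continuity for all of them. In particular $\varphi(1,y_0)=\varphi(1,y_1)$, and Lemma 1(ii) gives $l(\varphi)\le0$. ∎

**Remark 1.** Condition (B) is generic. Let $V_1$ range over a Banach space of analytic functions on $O$ that contains the polynomials and in which convergence implies locally uniform convergence. For each rational $n\in N$ fix some $h\in J$. The potentials having equal means on all closed orbits of the torus $(n,h)$ form a closed subspace.

This subspace is proper. If it contained all polynomials, the time distributions of $q$ along these orbits would coincide, and all the orbits would project onto one closed analytic curve. At a given point of that curve, the energy determines $|dq/d\tau|$ and the curve leaves only finitely many directions. So only finitely many orbits could pass over the point, whereas the torus contains infinitely many. Hence (B) holds outside a countable union of proper closed subspaces.

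**Remark 2.** Under the assumptions of Theorem 1, the Bellman function $W$ is locally Lipschitz but does not belong to $\mathcal K$. So the points in no neighborhood of which it is $C^1$ form a set of positive measure.

**Remark 3.** At $\varepsilon=0$ one may replace (9) by a smooth function of $n$ and $H_0$, and then $m_1>0$. The best smooth estimate thus drops to zero under arbitrarily small perturbations, while the true infimum stays above $c$.

## 3. The case of the restricted three-body problem

Let a body of mass $1-\varepsilon$ and a planet of mass $\varepsilon$ move in circles at unit distance from each other. Use the rotating frame with origin at the first body and with the planet at $q_*=(1,0)$. The planar motion of a spacecraft is then described by a Hamiltonian of the form considered in Section 2:

$$H_\varepsilon=\tfrac12|p|^2-(q_1p_2-q_2p_1)-\frac1{|q|}+\varepsilon\Big(\frac1{|q|}+q_1-\frac1{|q-q_*|}\Big),\qquad O=\mathbb R^2\setminus\{0,q_*\}. \tag{10}$$

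Up to normalization, $H_\varepsilon$ is the Jacobi constant. To a direct Kepler ellipse with semimajor axis $a$ and eccentricity $e$ there correspond the numbers
$$n=a^{-3/2},\qquad h=-\frac1{2a}-\sqrt{a(1-e^2)}.$$
Let $\mathcal O$ be the open set of pairs $(n,h)$ obtained from $\tfrac12<a<1$ and $0<e<1/a-1$. These ellipses lie inside the orbit of the planet.

**Theorem 2.** *For the Hamiltonian (10), conditions (A) and (B) hold on every rectangle $\overline N\times\overline J\subset\mathcal O$. Consequently, given $h^*\in J$ and distinct Diophantine $n_0,n_1\in N$, the relations (8) hold for transfers from $T_\varepsilon(n_0,h^*)$ to $T_\varepsilon(n_1,h^*)$, for all but countably many sufficiently small masses $\varepsilon>0$.*

**Proof.** We use the Delaunay variables. The actions are $I_1=\sqrt a$ and $I_2=\sqrt{a(1-e^2)}$. The angle $\vartheta_1$ is the mean anomaly, and $\vartheta_2$ is the longitude of the pericenter in the rotating frame. Then $H_0=-1/(2I_1^2)-I_2$ and $\omega=(n,-1)$, which gives (A).

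Fix $n=j/k\in N$. This fixes $a\in(\tfrac12,1)$, and $e_*=1/a-1$ lies in $(0,1)$. Let $M(\alpha,e)$ be the integral of $V_1$ over the closed orbit
$$\vartheta_1=\alpha+n\tau,\qquad\vartheta_2=-\tau,\qquad0\le\tau\le2\pi k.$$
For $0<e<e_*$ the orbit avoids $0$ and $q_*$, so $M$ is analytic in $e$. As $e\uparrow e_*$, the terms $1/|q|$ and $q_1$ remain bounded, since $2a-1\le|q|\le1$.

At $e=e_*$ the ellipse reaches the unit circle only at its apocenter. So $q=q_*$ exactly when $\vartheta_1\equiv\vartheta_2\equiv\pi\pmod{2\pi}$. This occurs on the orbit for a finite nonempty set of values of $\alpha$ modulo $2\pi$. Take $\alpha'$ in this set and $\alpha''$ outside it.

The function $M(\alpha'',e)$ stays bounded as $e\uparrow e_*$. On the limiting orbit with phase $\alpha'$ we have $|q-q_*|=O(|\tau-\tau_0|)$ near some $\tau_0$. Fatou's lemma then gives $M(\alpha',e)\to-\infty$. So the analytic function $M(\alpha',e)-M(\alpha'',e)$ does not vanish identically on $(0,e_*)$. It therefore does not vanish identically on the subinterval corresponding to $h\in J$. This is (B). ∎

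**Remark 4.** The gap (8) also occurs with polynomial data. Take
$$H_\varepsilon=\tfrac12|p|^2+\tfrac14(q_1^4+q_2^4)+\varepsilon q_1^2q_2^2.$$
If $E_1,E_2>0$ are the energies of the two oscillators, then $n=(E_1/E_2)^{1/4}$ and $h=E_1+E_2$. So (A) holds on every closed rectangle in the open positive quadrant.

Each $q_i^2$ is a multiple of the square of the elliptic cosine. It is therefore proportional to a series $\sum_l c_l e^{2\mathrm il\vartheta_i}$ in which every $c_l$ is nonzero $(^{18})$. For coprime $j,k$, the mean of $q_1^2q_2^2$ along $\vartheta_1=\alpha+j\tau$, $\vartheta_2=k\tau$ is proportional to $\sum_l c_{kl}c_{-jl}e^{2\mathrm ikl\alpha}$. This is not constant, so (B) holds. The integrand $|u|$ can be replaced by a further control $u_3\ge|u|$. Then $f$ and $f^0$ are polynomials and $Q$ is a closed convex cone.

## 4. Dependence of the estimate on the order of smoothness

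Let $y=(x,v,z,a)\in\mathbb R^4$, $u\in\mathbb R$, and consider the problem

$$\dot x=(1-x^2)u,\quad\dot v=2axv\,u,\quad\dot z=v\,u,\quad\dot a=0,\qquad I=a\,(z^2-2z)\big|_{t=1}, \tag{11}$$

$$B_0=\{x=v=z=0,\ a\ge0\},\qquad B_1=\{x=v=0,\ a\ge0\}.$$

Admissible trajectories have $v\equiv0$ and $z\equiv0$, so $m=0$.

For $a>0$ define a function $w(x,a)$, odd in $x$, by $w(1,a)=1/(2a)$ and

$$w=(1-x^2)^a\int_0^x\frac{d\xi}{(1-\xi^2)^{a+1}}\quad(0\le x<1),\qquad w=(x^2-1)^a\int_x^2\frac{d\xi}{(\xi^2-1)^{a+1}}\quad(x>1).$$

For $x\ne\pm1$ it is smooth and satisfies $(1-x^2)w_x+2axw=1$. On the invariant planes $x=\pm1$ we have $2axw=1$. Consequently
$$Z=z-v\,w(x,a)$$
is constant along every trajectory of (11) with $a>0$. So is $v\,|1-x^2|^a$.

Near $x=1$ we use the coordinate $r=1-x^2$. In it the equation for $w$ becomes

$$aw-r\,w_r=\tfrac12(1-r)^{-1/2}=\sum_{j\ge0}b_jr^j,\qquad b_j>0,\quad b_j=O(j^{-1/2}). \tag{12}$$

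**Lemma 6.** (i) *For each $s>0$, the function $w$ is of class $C^s$ on $\mathbb R\times(s,\infty)$.*

(ii) *For nonintegral $a>0$ and $0<x<1$,*
$$w=\varkappa(a)\,r^a+w_0(r),\qquad\varkappa(a)=\sum_{j\ge0}\frac{b_j}{j-a},\qquad w_0(r)=\sum_{j\ge0}\frac{b_jr^j}{a-j}.$$
*The function $\varkappa$ has at most one zero between consecutive integers.*

**Proof.** (i) It suffices to work near $x=1$. Let $k=\lfloor s\rfloor$ and put
$$\tilde w=w-\sum_{j\le k}\frac{b_jr^j}{a-j}.$$
Then $\tilde w=0$ at $r=0$. By (12), $a\tilde w-r\tilde w_r=b(r)$, where $b$ is analytic and $b(r)=O(r^{k+1})$. Hence, for $0<\pm r\le\frac12$,
$$\tilde w(r,a)=|r|^a\Big[2^a\,\tilde w(\pm\tfrac12,a)+\int_{|r|}^{1/2}\eta^{-a-1}b(\pm\eta)\,d\eta\Big].$$

Let $a$ range over a compact part of $(s,\infty)$, and choose $\sigma$ with $s<\sigma<\min(a,k+1)$ throughout this range. The formula gives $\partial_a^i\tilde w=O(|r|^\sigma)$ for every $i$. Differentiating the equation then gives $\partial_r^j\partial_a^i\tilde w=O(|r|^{\sigma-j})$.

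So the derivatives of order at most $k$ tend to zero at $r=0$, and those of order $k+1$ are $O(|r|^{\sigma-k-1})$. It follows that $\tilde w\in C^k$ and that its derivatives of order $k$ are Hölder with exponent $\sigma-k>s-k$.

(ii) The substitution $\eta=1-\xi^2$ gives $w=r^a\int_r^1\eta^{-a-1}\sum_j b_j\eta^j\,d\eta$, and we integrate term by term. Finally, $\varkappa'(a)=\sum_j b_j(j-a)^{-2}>0$. ∎

**Theorem 3.** *In problem (11), $m=0$ and $m_s=-s$ for every real $s>0$. In particular, no $C^\infty$ function gives a finite estimate.*

**Proof.** Let $\delta>0$. Choose a smooth function $\chi(a)$ with values in $[0,1]$, equal to 0 for $a\le s+\delta$ and to 1 for $a\ge s+2\delta$. Put
$$\varphi=-\chi(a)\,a\,(Z^2-2Z).$$
By Lemma 6(i), $\varphi\in C^s(\mathbb R^4)$. It is constant along trajectories, so (3) holds with $\mu=0$. On $B_0$ we have $\varphi=0$. On $B_1$ we have $F+\varphi=(1-\chi)\,a\,(z^2-2z)\ge-s-2\delta$. Hence $m_s\ge-s$.

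Now let $\varphi\in C^s$ be any verification function. Fix a nonintegral $a\in(0,s)$ with $\varkappa=\varkappa(a)\ne0$. By Lemma 6(ii), $a$ can be taken arbitrarily close to $s$. By Lemma 1(ii), applied with both signs of $u$, the function $\psi(x,v,z)=\varphi(1,x,v,z,a)$ is a first integral of the vector field in (11).

For $v=0$ and $|x|\le1$ it follows that $\psi$ depends only on $z$; call this function $\psi_0(z)$. On the planes $x=\pm1$, each orbit tends to $v=0$ in one direction of time, with $z\mp v/(2a)$ constant. So $\psi(\pm1,1,z\pm1/(2a))=\psi_0(z)$. Put
$$\psi_\pm(r,z)=\psi\big(\pm\sqrt{1-r},\ 1,\ z\pm w_0(r)\big).$$
These functions are $C^s$ near $r=0$. Since $w_0(0)=1/(2a)$, we have $\psi_\pm(0,z)=\psi_0(z)$.

Two points with $|x|<1$ lie on one orbit if they have the same values of $Z$ and $v(1-x^2)^a$. Lemma 6(ii) therefore gives

$$\psi_+(r,\ z+2\varkappa r^a)=\psi_-(r,z),\qquad0<r<1. \tag{13}$$

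If $s\le1$, then (13) gives $|\psi_0(z+2\varkappa r^a)-\psi_0(z)|\le Cr^s$, locally uniformly in $z$. So $\psi_0$ is Hölder with exponent $s/a>1$ and is constant.

If $s>1$, then (13) gives
$$\psi_-(r,z)-\psi_+(r,z)=2\varkappa\,\psi_0'(z)\,r^a+o(r^a).$$
The left side is $C^s$ in $r$, and $s>a$. It is therefore a polynomial in $r$ of degree less than $a$, plus $o(r^a)$. Since $a$ is not an integer, $\psi_0'(z)=0$.

In both cases $\varphi(1,\cdot)$ has the same value at $(0,0,0,a)\in B_0$ and at $(0,0,1,a)\in B_1$. Lemma 1(ii) gives $l(\varphi)\le-a$. Let $a\uparrow s$. ∎

**Remark 5.** The argument for $s=1$ uses only the Lipschitz condition, so in this problem $m_{\mathcal K}=m_{\rm Lip}=-1$. The functions constructed at the start of the proof are smooth outside the planes $x=\pm1$, so $m_{\mathcal P}=0$. Together with Theorem 1, this shows that neither of the classes $\mathcal P$ and $\mathrm{Lip}$ can replace the other.

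It remains to separate $\mathcal K$ from $C^1$.

**Theorem 4.** *Let $y=(x,v,z)\in\mathbb R^3$, $u\in\mathbb R$, and*
$$\dot x=(x^2+v^2)\,u,\quad\dot v=0,\quad\dot z=v^2u,\qquad I=-z(1),$$
*with $B_0=\{x=z=0\}$ and $B_1=\{x=0\}$. Then $m_{\mathcal K}=m=0$, and this estimate is attained, whereas $m_1=-\infty$.*

**Proof.** Put $\varphi=z-v\arctan(x/v)$ for $v\ne0$, and $\varphi=z$ for $v=0$. This function is continuous, and outside the plane $v=0$ it is smooth with bounded gradient. So $\varphi\in\mathcal K$. It is constant along trajectories and gives $l(\varphi)=0$. The control $u=0$ has cost 0.

Let $\varphi$ now be a $C^1$ verification function. Then $\psi=\varphi(1,\cdot)$ is a first integral, and on the plane $v=0$ it is a function $\psi_0(z)$ of $z$ alone. For $v\ne0$, passage from $x=-1$ to $x=1$ gives
$$\psi\big(1,\ v,\ z+2v\arctan(1/v)\big)=\psi(-1,v,z).$$
Expanding at $v=0$, we obtain
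$$v\,\big[\psi_v(1,0,z)-\psi_v(-1,0,z)\big]+\pi|v|\,\psi_0'(z)=o(|v|).$$
Taking both signs of $v$ gives $\psi_0'=0$. Lemma 1(ii), with $y_0=(0,0,0)$ and $y_1=(0,0,z)$, gives $l(\varphi)\le-z$ for every $z$. ∎

## 5. Some other formulations of the transfer problem

Throughout this section the assumptions of Theorem 1 are in force. Apart from regularity, the proof of the equality $\varphi(1,y_0)=\varphi(1,y_1)$ used only that $\varphi$ does not increase along free motion in $\Omega$. This has two consequences.

First, pose the transfer problem in physical time, with bounded thrust $|u|\le1$ and free final time. Use a time-independent $\varphi$, as is usual for autonomous problems $(^{3})$. The infimum is still at least $c$, and every verification function in $\mathcal P\cup\mathcal K$ still satisfies $\varphi(y_1)=\varphi(y_0)$. In particular, time-independent polynomial verification functions give the estimate 0, whatever their degree. This remains true if (5) is imposed only on a bounded region containing $\Omega$.

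Second, charge a price $\delta>0$ for time, so that $f^0=|u|+\delta u_0$. Let $\varphi_\delta(y)$ be $C^1$ solutions of (5) with $\mu=0$. Suppose their gradients are uniformly bounded and equicontinuous near $\overline\Omega$. Then $\varphi_\delta(y_1)-\varphi_\delta(y_0)\to0$ as $\delta\to0$. Indeed, after the normalization $\varphi_\delta(y_0)=0$ the family is precompact in $C^1$ near $\overline\Omega$, and every limit is nonincreasing along free motion. So smooth functions that retain a fixed positive estimate cannot have such uniform bounds as the price of time tends to zero.

The scope of Theorems 1 and 2 is limited in three ways. The countable set $\mathcal E$ is not identified, so no individual mass ratio is asserted to be covered. The proof needs two degrees of freedom, where invariant tori separate the energy levels. Finally, no assertion is made about functions $\varphi$ that have the unbounded physical time $\tau$ as an additional argument.

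## REFERENCES CITED

1. V. F. Krotov, *Avtomatika i telemekh.*, **23**, No. 12, 1571 (1962).
2. V. F. Krotov, *Avtomatika i telemekh.*, **24**, No. 5, 581 (1963).
3. V. G. Boltyanskii, *Izv. AN SSSR, ser. matem.*, **28**, No. 3, 481 (1964).
4. M. M. Khrustalev, On sufficient conditions for an absolute minimum, *Dokl. AN SSSR* (1967).
5. R. Vinter, Convex duality and nonlinear optimal control, *SIAM J. Control Optim.*, **31**, 518 (1993).
6. J.-B. Lasserre, D. Henrion, C. Prieur, E. Trélat, Nonlinear optimal control via occupation measures and LMI-relaxations, *SIAM J. Control Optim.*, **47**, 1643 (2008).
7. M. Claeys, D. Henrion, M. Kružík, Semi-definite relaxations for optimal control problems with oscillation and concentration effects, arXiv:1412.2278.
8. G. Fantuzzi, I. Tobasco, Sharpness and non-sharpness of occupation measure bounds for integral variational problems, arXiv:2207.13570.
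9. L. Rosier, E. D. Sontag, Remarks regarding the gap between continuous, Lipschitz, and differentiable storage functions for dissipation inequalities appearing in $H_\infty$ control, *Systems Control Lett.*, **41**, 237 (2000).
10. A. Fathi, P. Pageault, Smoothing Lyapunov functions, *Trans. Amer. Math. Soc.*, **371**, 1677 (2019).
11. T. Bousch, O. Jenkinson, Cohomology classes of dynamically non-negative $C^k$ functions, *Invent. Math.*, **148**, 207 (2002).
12. R. Easton, Chain transitivity and the domain of influence of an invariant set, *Lecture Notes in Math.*, **668**, 95 (1978).
13. H. Poincaré, *Les méthodes nouvelles de la mécanique céleste*, Vol. I, Paris, 1892.
14. J. Pöschel, Integrability of Hamiltonian systems on Cantor sets, *Comm. Pure Appl. Math.*, **35**, 653 (1982).
15. M.-C. Arnaud, J. E. Massetti, A. Sorrentino, On the fragility of periodic tori for families of symplectic twist maps, *Adv. Math.*, **429**, 109175 (2023).
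16. M. R. Herman, *Sur les courbes invariantes par les difféomorphismes de l'anneau*, Vol. 1, with an appendix by A. Fathi, *Astérisque*, **103–104** (1983).
17. A. Katok, B. Hasselblatt, *Introduction to the Modern Theory of Dynamical Systems*, Cambridge, 1995, Chapter 11.
18. E. T. Whittaker, G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge, 1927, Chapter XXII.
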